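# The Number of Equalities Needed for Dual Attainment in Conic Relaxations of Binary Quadratic and Quadratic Assignment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The doubly nonnegative (DNN) relaxations of the binary integer quadratic problem (BIQP) and the quadratic assignment problem (QAP) can be written with a normalization and one further linear equality. We ask how many equalities an equivalent formulation over the same cone needs if its dual is to have an optimal solution for almost every quadratic objective function. The answer is $(1+o(1))r^2$ for the BIQP in $r$ binary variables and their slacks. It is $(2+o(1))r^3$ for the QAP of order $r$ with general quadratic objectives, so the largest standard lifting of the assignment equalities is asymptotically optimal. Both lower bounds allow the objective function to be replaced by an equivalent one through any fixed linear rule. Without such a replacement, the answer is exactly $r+1$ for the completely positive formulations of both problems, and $(\sqrt2+o(1))r^{3/2}$ for the semidefinite relaxation of the BIQP. The bound for the QAP rests on extreme points of its DNN relaxation with rank $(1-o(1))r^2$.

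**Key words.** Doubly nonnegative relaxations, equivalent formulations, dual attainment, rank of extreme points, quadratic assignment problem.

**AMS Classification.** 90C20, 90C22, 90C27, 90C46.

## 1 Introduction

We study quadratic optimization problems in 0-1 variables $x_1,\dots,x_n$ under the condition

(G) each of the index sets $J_1,\dots,J_m$ contains exactly one $j$ with $x_j=1$.

The BIQP with slack variables and the QAP are of this form. Lifting such a problem to a matrix variable gives semidefinite (SDP), doubly nonnegative (DNN) and completely positive (CPP) relaxations.

Ito, Kim, Kojima, Takeda and Toh [9] compared three liftings (E1), (E2) and (E3) of the linear equalities in (G). These consist of $m$, $m+mn$ and $2m$ equalities and give the same feasible region. Over the DNN and CPP cones, all homogeneous constraints can even be added up into one [11]. In the QAP experiments of [9], (E2) gave accurate bounds but was too slow to be used beyond the smallest instances.

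Equivalent relaxations have different duals. In our setting all these duals have the same optimal value, but they need not attain it. Without attainment, dual solutions must diverge as the bounds they certify become accurate.

Earlier work on this issue examines a given formulation. Pataki [14] characterized the semidefinite systems whose duals behave well for every objective function. Bomze, Cheng, Dickinson and Lisser [1] compared the duals of several equivalent formulations. Cifuentes, Dey and Xu [3] gave an instance where the dual of Burer's CPP formulation [2] is not attained. Hou, Tang and Toh [7] designed a low-rank method that copes with the $\Omega(mn)$ equalities of (E2). Hu and Xu [8] used these equalities to extend dual solutions of the facially reduced problem to the original one.

It is thus known that (E2) gives attainment under a Slater condition on the reduced problem, and that smaller systems can fail. This leaves open whether some other short system, possibly dense, works for typical objective functions. We know of no earlier lower bound that applies to all equivalent systems.

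The purpose of this paper is to determine the least number $\ell$ of homogeneous equalities for which the dual is attained at almost every objective function. We also study the least number $\ell^*$ when the objective function may first be rewritten by a fixed linear rule, for example by eliminating slack variables. Table 1 summarizes the results. The two DNN rows are the main ones.

Table 1: Numbers of homogeneous equalities, for general quadratic objective functions. Here $\rho$ is the largest integer with $\rho(\rho+1)/2\le r+1$. The SDP relaxations include the complementarity equalities, $c$ of which are independent modulo (E2).

| Problem | Cone | Feasible region only | $\ell$ | $\ell^*$ |
|---|---|---|---|---|
| BIQP | SDP | $r+1$ | $r(\rho+1)+1$ | $r+1$ |
| BIQP | DNN | $1$ | $(1+o(1))r^2$ | $(1+o(1))r^2$ |
| BIQP | CPP | $1$ | $r+1$ | $\le r+1$ |
| QAP | SDP | $c+1$ | $c+O(r^{5/2})$ | $c+1$ |
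| QAP | DNN | $1$ | $(2+o(1))r^3$ | $(2+o(1))r^3$ |
| QAP | CPP | $1$ | $r+1$ | $\le r+1$ |

The DNN cone lies between the other two, yet attainment costs far more over it. The reason is rank. At an optimal solution of rank $k$, each linear equality of (G) can require $k$ multipliers. Extreme points have rank one in the CPP case and obey the square-root bound of [13] in the SDP case. In the DNN case we construct extreme points of nearly full rank at which almost all of these multipliers are needed.

Section 2 fixes the notation. Section 3 constructs formulations with attained duals, and Section 4 proves general lower bounds. Section 5 applies them to the BIQP and the QAP.

## 2 Preliminaries

### 2.1 Notation and symbols

Let $\mathbb S$ be the space of symmetric matrices indexed by $0,\dots,n$, with the trace inner product $\bullet$. Let $\mathbb S_+$, $\mathbb D_{\rm NN}$ and $\mathbb C_{\rm PP}$ be the SDP, DNN and CPP cones in $\mathbb S$. We write $\mathbb K$ for any of them and $\mathbb K^*$ for its dual. "Almost every" refers to Lebesgue measure. Recall that a semialgebraic set of positive measure has interior points.

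We assume that the sets $J_p$ cover $\{1,\dots,n\}$. A pair of distinct indices in $\{1,\dots,n\}$ is *conflicting* if it lies in some $J_p$, and *compatible* otherwise. Let $e_{J_p}$ be the incidence vector of $J_p$, and let $A$ have the rows $a_p^T=(1,-e_{J_p}^T)$. Put
$$V=\ker A,\qquad s=\operatorname{rank}A,\qquad \bar k=\dim V=1+n-s .$$
Let $C\in\mathbb S$ be the 0-1 matrix of the conflicting pairs, and let $\mathcal C\subset\mathbb S$ be the space of matrices supported on these pairs. Define $H_0$ by $H_0\bullet Z=Z_{00}$, and put $H_1=A^TA+C$. For a subspace $\Lambda\subset\mathbb R^{1+n}$, let
$$\mathcal A(\Lambda)=\operatorname{span}\{ag^T+ga^T: a\in V^\perp,\ g\in\Lambda\},\qquad \mathcal A=\mathcal A(\mathbb R^{1+n}).$$
Then $\dim\mathcal A(\Lambda)\le s\dim\Lambda$. The subspaces of [9] are $L_{\rm E2}=\mathcal A^\perp=\{Z:AZ=O\}$ and $L_{\rm C}=\mathcal C^\perp$.

A *solution* is a vector $z=(1;x)$ with $x$ satisfying (G). Throughout we assume:

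(A) The solutions span $V$. Every index and every compatible pair lies in the support of a solution.

The average $Z^\circ$ of the matrices $zz^T$ over all solutions then has range $V$, and it is positive outside the conflicting pairs.

### 2.2 Descriptions of a conic relaxation

For $Q\in\mathbb S$, the relaxation over $\mathbb K$ is
$$\zeta(Q)=\min\{Q\bullet Z:Z\in F\},\qquad F=F(\mathbb K)=\{Z\in\mathbb K\cap L_{\rm E2}\cap L_{\rm C}:Z_{00}=1\}.$$
A subspace $L\subset\mathbb S$ is a *description* if $F=\{Z\in\mathbb K\cap L:Z_{00}=1\}$. Its *size* is $\dim L^\perp$, the number of independent homogeneous equalities. Its dual problem is
$$\sup\{y: Q-yH_0-W=S\in\mathbb K^*,\ W\in L^\perp\}.\tag{1}$$
Since $F$ is nonempty and bounded (Lemma 2.1), conic duality shows that (1) has the value $\zeta(Q)$. We say that $L$ *attains* $Q$ if $Q-\zeta(Q)H_0\in\mathbb K^*+L^\perp$.

A *rewriting* is a linear map $R:\mathbb S\to\mathbb S$ with $R(Q)-Q\in F^\perp$ for all $Q$. It leaves objective values on $F$ unchanged. We define:

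- $\ell(\mathbb K)$ is the least size of a description that attains almost every $Q$.
- $\ell^*(\mathbb K)$ is the least size of a description that, for some rewriting $R$, attains $R(Q)$ for almost every $Q$.

Clearly $\ell^*(\mathbb K)\le\ell(\mathbb K)$.

### 2.3 Basic facts

We use the following published results.

(F1) If a polyhedral cone meets the relative interior of a closed convex cone, then the dual of their intersection is the sum of their duals [15, Theorem 20.1].

(F2) Every extreme point of a compact convex set is a limit of exposed points [15, Theorem 18.6].

(F3) Almost every linear function has a unique minimizer on a given compact convex set. It also lies in the relative interior of the cone of linear functions minimized at that point [4].

(F4) An extreme point of rank $k$ of a set of positive semidefinite matrices defined by $t$ affine equalities satisfies $k(k+1)/2\le t$ [13].

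(F5) Two graphs on $d$ vertices with maximum degrees $d_1,d_2$ and $2d_1d_2<d$ can be placed on one vertex set without a common edge [16].

The next lemma collects known properties in our notation. For (ii) see [9, 11], and for (iii) compare [7, 8].

**Lemma 2.1.**

(i) *$F$ is compact. For every description $L$, the cone $\mathbb K\cap L$ is generated by $F$, and $L^\perp$ contains a nonzero member of $\mathbb K^*$.*

(ii) *For $\mathbb K\in\{\mathbb D_{\rm NN},\mathbb C_{\rm PP}\}$, the single equality $H_1\bullet Z=0$ gives a description. The extreme points of $F(\mathbb C_{\rm PP})$ have the form $zz^T$ with $z$ a solution.*

(iii) *For $\mathbb K\in\{\mathbb S_+,\mathbb D_{\rm NN}\}$, we have $F^\perp=\mathcal A+\mathcal C$ and*
$$Q-\zeta(Q)H_0\in\mathbb K^*+\mathcal A+\mathcal C\quad\text{for every }Q.\tag{2}$$

*Proof.* (i) For $Z\in F$ and $i\in J_p$, the equality $(AZ)_{pi}=0$ reads $Z_{ii}=Z_{0i}$. Hence $Z_{ii}\le1$, and $F$ is compact. A matrix in $\mathbb K\cap L$ with $Z_{00}=0$ is a recession direction of $F$, so it is zero. Thus $F$ generates $\mathbb K\cap L$. This cone is orthogonal to $A^TA\in\mathbb K^*$. Therefore $L$ misses the interior of $\mathbb K$, and separation gives the last claim.

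(ii) For $Z\in\mathbb D_{\rm NN}$, both $A^TA\bullet Z$ and $C\bullet Z$ are nonnegative. They vanish exactly when $Z\in L_{\rm E2}\cap L_{\rm C}$. The zeros of $w^TH_1w$ in $\mathbb R^{1+n}_+$ are the nonnegative multiples of solutions, which gives the second claim.

(iii) If $\Delta\in L_{\rm E2}\cap L_{\rm C}$, then $Z^\circ+\varepsilon\Delta\in\mathbb K$ for small $\varepsilon$. Hence $F$ spans $L_{\rm E2}\cap L_{\rm C}$. The cone generated by $F$ is the intersection of $\mathbb S_+\cap L_{\rm E2}$ with a polyhedral cone, namely $L_{\rm C}$ or its nonnegative part. The cone $\mathbb S_+\cap L_{\rm E2}$ has $Z^\circ$ in its relative interior, and its dual is $\mathbb S_++\mathcal A$. Now (F1) gives (2). □

## 3 Descriptions with attained duals

**Lemma 3.1.** *Let $\Pi$ be the orthogonal projector onto a subspace $\Lambda$, let $X\in\mathcal A(\Lambda)$, and let $\varepsilon>0$. Then $X+\varepsilon\Pi+\lambda A^TA\in\mathbb S_+$ for all large $\lambda$. If $\Lambda=V^\perp$, the same holds with $\varepsilon=0$.*

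*Proof.* Apply $2(a^Tw)(g^Tw)\ge-\delta(g^Tw)^2-\delta^{-1}(a^Tw)^2$, with $\delta>0$ small, to each term of $X$. For $\Lambda=V^\perp$, the matrix $\Pi$ is itself dominated by a multiple of $A^TA$. □

### 3.1 The DNN cone

**Theorem 3.1.** *For $\mathbb K=\mathbb D_{\rm NN}$, the description with $L^\perp=\mathbb RH_1+\mathcal A(V)$ attains every $Q$. Hence $\ell(\mathbb D_{\rm NN})\le s\bar k+1$.*

*Proof.* This is a description by Lemma 2.1(ii). By (2), write $Q-\zeta(Q)H_0=S+W+X_1+X_2$ with $S\in\mathbb K^*$, $W\in\mathcal C$, $X_1\in\mathcal A(V)$ and $X_2\in\mathcal A(V^\perp)$. For large $\lambda$, the matrix $W+\lambda C$ is nonnegative and $X_2+\lambda A^TA$ is positive semidefinite. Add both to $S$. What remains is $X_1-\lambda H_1\in L^\perp$. □

### 3.2 The SDP cone

Let $c=\dim(\mathcal A+\mathcal C)-\dim\mathcal A$, and let $\rho$ be the largest integer with $\rho(\rho+1)/2\le c+1$.

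**Theorem 3.2.** *For $\mathbb K=\mathbb S_+$, every description has size at least $c+1$. Moreover, $\ell^*(\mathbb S_+)=c+1$ and $\ell(\mathbb S_+)\le c+1+s\rho$.*

*Proof.* Let $L$ be a description. Perturbing $Z^\circ$ shows that $L\cap L_{\rm E2}=L_{\rm E2}\cap L_{\rm C}$, so $L^\perp+\mathcal A=\mathcal A+\mathcal C$. The nonzero positive semidefinite member of $L^\perp$ annihilates $Z^\circ$, so it lies in $\mathcal A$. Hence $\dim L^\perp\ge c+1$.

Choose $\mathcal C'\subset\mathcal C$ of dimension $c$ with $\mathcal A+\mathcal C'=\mathcal A+\mathcal C$. Let $P$ be a projector onto $V$ whose kernel lies in $\{w:w_0=0\}$. Then $P^TH_0P=H_0$ and $P^T\mathcal AP=\{O\}$. The description with $L^\perp=\mathbb RA^TA+P^T\mathcal C'P$ has size at most $c+1$. By (2), it attains the rewriting $P^TQP$ of every $Q$. Thus $\ell^*(\mathbb S_+)=c+1$.

For the last bound, let $Q$ be as in (F3), with minimizer $Z$. By (F4) applied on $V$, we have $\operatorname{rank}Z\le\rho$. Hence almost every $\rho$-tuple of vectors spans a subspace $\Lambda$ with $\Lambda+\ker Z=\mathbb R^{1+n}$. By Fubini's theorem, one fixed $\Lambda$ has this property for almost every $Q$. Take
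$$L^\perp=\mathbb RA^TA+\mathcal C'+\mathcal A(\Lambda).$$

Let $\Pi$ be the orthogonal projector onto $\ker Z$. The matrix $Z$ minimizes $\Pi$ on $F$. By (F3), it also minimizes $Q-\varepsilon\Pi$ for some $\varepsilon>0$, with value $\zeta(Q)$. Applying (2) to $Q-\varepsilon\Pi$ gives
$$Q-\zeta(Q)H_0=S+W+X_1+(X_2+\varepsilon\Pi),$$
where $S\in\mathbb S_+$, $W\in\mathcal C'$, $X_1\in\mathcal A(\Lambda)$ and $X_2\in\mathcal A(\ker Z)$. By Lemma 3.1, this lies in $\mathbb S_++L^\perp$. □

### 3.3 The CPP cone

**Theorem 3.3.** *If $J_1,\dots,J_t$ partition $\{1,\dots,n\}$, then $\ell(\mathbb C_{\rm PP})\le t+1$.*

*Proof.* We use the equalities $H_1\bullet Z=0$ and $(AZ)_{p0}=0$ for $1\le p\le t$. For almost every $Q$, a unique solution $z$ minimizes $z^TQz$. Let $\Sigma=\{j\ge1:z_j=1\}$. Each $J_p$ contains one member of $\Sigma$, so we can choose $\mu_1,\dots,\mu_t$ such that
$$f(w)=w^TQw-\zeta(Q)w_0^2+w_0\sum_{p=1}^t\mu_pa_p^Tw$$
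satisfies $\partial f/\partial w_j(z)=0$ for all $j\in\Sigma$. The form $f$ vanishes at $z$ and is positive at all other solutions. It suffices to show that $f(w)+\lambda w^TH_1w\ge0$ on $\mathbb R_+^{1+n}$ for large $\lambda$.

For $w\ge0$ near $z$ with $w_0=1$, put
$$\phi(w)=\sum_{j\ge1,\,j\notin\Sigma}w_j+\sum_{j\in\Sigma}(w_j-1)^2 .$$
Taylor's formula gives $|f|=O(\phi)$. Every index outside $\Sigma$ conflicts with an index in $\Sigma$, so the first sum is $O(w^TCw)$. For $j\in\Sigma\cap J_p$ we have $w_j-1=-a_p^Tw-\sum_{i\in J_p\setminus\{j\}}w_i$. Hence $\phi=O(w^TH_1w)$, and the inequality holds near the ray through $z$ for large $\lambda$.

On the remaining compact part of the unit simplex, $f$ is positive wherever $w^TH_1w=0$. So a large $\lambda$ works there too. □

## 4 Lower bounds on the number of equalities

### 4.1 Tangent directions

Write $Z\in F$ as $Z=U^TU$, where $U$ has full row rank and columns $v_0,\dots,v_n$. Let $T(Z)$ be the space of matrices $\Delta=U^TD+D^TU$, where $D$ has columns $\delta_0=0,\delta_1,\dots,\delta_n$, subject to the following restrictions:

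- for $\mathbb S_+$, none;
- for $\mathbb D_{\rm NN}$, $\Delta_{ij}=0$ whenever $Z_{ij}=0$;
- for $\mathbb C_{\rm PP}$, each $\delta_i$ is a multiple of $v_i$.

We have $\Delta_{00}=0$. Since $AU^T=O$, we also have
$$A\Delta=(AD^T)U,\tag{3}$$
so $A\Delta$ determines $AD^T$. Testing attainment by tangent directions, as in the next lemma, follows the idea of [14].

**Lemma 4.1.** *Let $Z\in F$ and $\Delta\in T(Z)$.*

(i) *If $S\in\mathbb K^*$ and $S\bullet Z=0$, then $S\bullet\Delta=0$.*

(ii) *Suppose that $Z$ minimizes $Q$, that $\Delta$ lies in a description $L$, and that $Q\bullet\Delta\ne0$. Then $L$ does not attain $Q$. Moreover, feasible solutions of (1) with $y=\zeta(Q)-\varepsilon$ have $\|S\|=\Omega(1/\varepsilon)$ as $\varepsilon\downarrow0$.*

*Proof.* There is a matrix $\Delta'$ with $Z+t\Delta+t^2\Delta'\in\mathbb K$ for all small $|t|$. For $\mathbb S_+$ and $\mathbb C_{\rm PP}$, take $\Delta'=D^TD$. For $\mathbb D_{\rm NN}$, add a large multiple of the all-ones matrix. Taking the inner product with $S$ proves (i).

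In (ii), we have $S\bullet Z=\varepsilon$ and $S\bullet\Delta=Q\bullet\Delta$. So (i) excludes $\varepsilon=0$. For small $\varepsilon>0$, the choice $t=-2\varepsilon/(Q\bullet\Delta)$ gives $4\varepsilon\,S\bullet\Delta'\ge(Q\bullet\Delta)^2$. □

The *zero set* of $Z$ is the set of unordered positions $\{i,j\}$ with $Z_{ij}=0$. We call a nonempty open set $\mathcal O\subset\mathbb S$ *regular* if each $Q\in\mathcal O$ has a unique minimizer $Z(Q)$ and all these minimizers have the same zero set $\Theta$.

**Lemma 4.2.**

(i) *For every extreme point $Z^*$ of $F$, there is a regular set on which $\operatorname{rank}Z(Q)\ge\operatorname{rank}Z^*$ and $\Theta$ is contained in the zero set of $Z^*$.*

(ii) *Let $R$ be a rewriting, and let the description $L$ attain $R(Q)$ for almost every $Q$. Then every regular set contains a $Q$ such that*
$$R(X)\perp T(Z(Q))\cap L\tag{4}$$
*for all $X\in F^\perp$. If $\mathbb K=\mathbb D_{\rm NN}$, this $Q$ can be chosen so that (4) also holds for all $X$ supported on $\Theta$.*

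*Proof.* (i) In a small open ball around $Z^*$, the rank does not drop and no new zero entries appear. The set of $Q$ whose minimizers all lie in this ball is open, and it is nonempty by (F2). Almost every member has a unique minimizer. Sort these members by the zero set of the minimizer. One of the finitely many resulting semialgebraic sets has positive measure. Take its interior.

(ii) Let $\mathcal Y_+=F^\perp$. In the DNN case, add to $\mathcal Y_+$ the cone of nonnegative matrices supported on $\Theta$. Let $\mathcal Y$ be the span of $\mathcal Y_+$.

By Fubini's theorem, the regular set contains a $Q$ such that $L$ attains $R(Q+X)$ for almost every $X\in\mathcal Y$. Each $X\in\mathcal Y_+$ is nonnegative on $F$ and vanishes at $Z(Q)$. So $Z(Q)$ minimizes $R(Q+X)$. By Lemma 4.1,
$$R(Q+X)\perp T(Z(Q))\cap L$$
for almost every $X\in\mathcal Y_+$. This is an affine condition on $X$, and $\mathcal Y_+$ has interior points in $\mathcal Y$. It therefore holds on all of $\mathcal Y$, which gives (4). □

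### 4.2 Objective functions without rewriting

**Theorem 4.1.** *Let the description $L$ attain almost every $Q$, and let $Z^*$ be an extreme point of $F$. Then some extreme point $Z$ with $\operatorname{rank}Z\ge\operatorname{rank}Z^*$ satisfies*
$$\dim L^\perp\ \ge\ 1+\dim T(Z)-\dim\big(T(Z)\cap\operatorname{span}F\big)\ \ge\ 1+\dim AT(Z).$$

*Proof.* Lemma 4.2, with $R$ the identity, gives such a $Z$ with $T(Z)\cap L\subset\operatorname{span}F\subset L_{\rm E2}$. By Lemmas 2.1(i) and 4.1(i), a nonzero member of $L^\perp$ is orthogonal to $T(Z)$. Thus $T(Z)\cap L$ has codimension at most $\dim L^\perp-1$ in $T(Z)$. □

**Corollary 4.1.** *If $J_1,\dots,J_t$ partition $\{1,\dots,n\}$, then $\ell(\mathbb C_{\rm PP})=t+1$.*

*Proof.* Here $Z=zz^T$ for a solution $z$. The $t$ columns of $A$ with $z_j=1$, $j\ge1$, are independent. So (3) gives $\dim AT(Z)=t$. Theorem 3.3 is the matching upper bound. □

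### 4.3 The DNN cone with rewriting

Over the SDP cone, a rewriting removes the whole cost of attainment. Over the DNN cone, a single rewriting has to accommodate many different zero sets. We use symmetry to play these against one another.

**Theorem 4.2.** *Assume that the permutations of $\{1,\dots,n\}$ preserving the family $\{J_p\}$ act transitively on the compatible pairs. Let $Z^*$ be an extreme point of $F(\mathbb D_{\rm NN})$ of rank $k$, with $\nu_i$ zeros in row $i$. Let $I\subset\{1,\dots,n\}$ index independent columns of $A$, and let $n_c$ be the number of conflicting pairs. Put*
$$\beta=\sum_{i\in I}(k-\nu_i),\qquad \alpha=\frac{k(k+1)/2-1-2n-n_c}{n(n-1)/2}.$$
*If $\alpha>0$, then*
$$\ell^*(\mathbb D_{\rm NN})\ \ge\ \beta-\Big\lceil\frac{2\ln n}{\alpha}\Big\rceil(s\bar k-\beta)-2n-1 .$$

*Proof.* Take a regular set $\mathcal O$, with zero set $\Theta$, from Lemma 4.2(i). In steps (i) and (ii), let $Z=Z(Q)=U^TU$ for any $Q\in\mathcal O$.

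(i) We have $\dim AT(Z)\ge\beta$. For $i\in I$, let $\delta_i$ be any vector orthogonal to all $v_j$ with $Z_{ij}=0$. Set the other $\delta_i$ to zero. The resulting matrices $D$ form a space of dimension at least $\beta$, and each gives a member of $T(Z)$. By (3) and the choice of $I$, the map $D\mapsto A\Delta$ is injective on this space.

(ii) The set $\Theta$ contains at least a fraction $\alpha$ of the compatible pairs. Indeed, let $H$ be symmetric and let $U^THU$ vanish on $\Theta$ and at $(0,0)$. Then $Z\pm\varepsilon U^THU\in F$ for small $\varepsilon$, so $H=O$ because $Z$ is extreme. Hence $k(k+1)/2\le1+|\Theta|$. At most $2n+n_c$ members of $\Theta$ are not compatible pairs.

(iii) Put $t=\lceil2\ln n/\alpha\rceil$, and choose $t$ symmetries independently and uniformly. A given compatible pair is missed by all $t$ images of $\Theta$ with probability at most $(1-\alpha)^t\le n^{-2}$. So there are images $\Theta_1,\dots,\Theta_t$ that cover all compatible pairs. Each also contains all conflicting pairs. The corresponding images $\mathcal O_1,\dots,\mathcal O_t$ of $\mathcal O$ are regular, and their minimizers satisfy the bound in (i).

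(iv) Let $L$ attain $R(Q)$ for almost every $Q$. Apply Lemma 4.2(ii) to each $\mathcal O_j$, and call the resulting minimizer $Z_j$. Put
$$\mathcal N=F^\perp=\mathcal A+\mathcal C,\qquad \mathcal N_j=\mathcal N\cap T(Z_j)^\perp\quad(1\le j\le t).$$
Since $L^\perp\subset\mathcal N$,
$$\mathcal N\cap\big(T(Z_j)\cap L\big)^\perp=L^\perp+\mathcal N_j.\tag{5}$$

Let $X\in\mathcal N$ vanish on the diagonal and in row $0$. By (iii), we can write $X=\sum_jX_j$ with $X_j$ supported on $\Theta_j$. Then $X_j\perp T(Z_j)$ and $R(X_j)-X_j\in\mathcal N$. So (4) and (5) give $R(X_j)-X_j\in L^\perp+\mathcal N_j$. Since $X$ and $R(X)$ lie in $\mathcal N$, they also give $R(X)\in L^\perp+\mathcal N_1$. Therefore
$$X=R(X)-\sum_{j=1}^t\big(R(X_j)-X_j\big)\ \in\ L^\perp+\mathcal N_1+\dots+\mathcal N_t.\tag{6}$$

(v) We count dimensions in (6). The space $\mathcal N_0=\mathcal A(V^\perp)+\mathcal C$ lies in every $\mathcal N_j$. Put $\omega=\dim\mathcal N-\dim\mathcal N_0$, so that $\omega\le\dim\mathcal A(V)\le s\bar k$.

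The pairing of $\mathcal A$ with $T(Z_j)$ has rank $\dim AT(Z_j)\ge\beta$. Hence $\mathcal N_j$ has codimension at least $\beta$ in $\mathcal N$. This gives $\omega\ge\beta$ and $\dim\mathcal N_j-\dim\mathcal N_0\le\omega-\beta$.

The matrices $X$ in (6) form a subspace of codimension at most $2n+1$ in $\mathcal N$. Thus
$$\dim\mathcal N-2n-1\le\dim L^\perp+\dim\mathcal N_0+t(\omega-\beta).$$
Since $\beta\le\omega\le s\bar k$, the theorem follows. □

**Remark 4.1.** These proofs use attainment only through the orthogonality condition in Lemma 4.1. So if a description is smaller than the bound, then for every rewriting $R$ the hypothesis of Lemma 4.1(ii) holds for $R(Q)$ on a semialgebraic set of positive measure. On a nonempty open set of $Q$, dual accuracy $\varepsilon$ then requires dual solutions of norm $\Omega(1/\varepsilon)$.

**Remark 4.2.** The bound also covers Burer's simplification [2], as used in [9], with a loss of $n+1$. Let $h$ be a convex combination of the vectors $e_{J_p}$. Let $\Phi(Y)=(h\ \ I_n)^TY(h\ \ I_n)$, and let $\Psi$ be the adjoint of $\Phi$. A simplified relaxation minimizes $\Psi(Q)\bullet Y$ over the DNN matrices $Y$ of order $n$ in a subspace $L'$ with $h^TYh=1$, and $\Phi$ maps its feasible region onto $F$.

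Then $L=\Phi(L')$ is a description of size $\dim L'^\perp+n+1$, and $R(Q)=\operatorname{Diag}(0,\Psi(Q))$ is a rewriting. If $S'$ is an optimal dual slack of the simplified problem, then $R(Q)-\zeta(Q)H_0-\operatorname{Diag}(0,S')\in L^\perp$. Hence attainment for almost every $Q$ requires $\dim L'^\perp\ge\ell^*(\mathbb D_{\rm NN})-n-1$.

## 5 Applications

Theorem 4.2 matches Theorem 3.1 when $\beta$ is sufficiently close to $s\bar k$. We therefore need an extreme point of nearly full rank in which about $s$ rows, indexing independent columns of $A$, have few zeros.

### 5.1 Vectors attached to an odd cycle

We start from a classical circulant matrix. It is familiar from the Lovász number of odd cycles and their complements [12]. Extreme DNN matrices of odd order $d$ and rank $d-2$ are studied in [6].

For odd $d\ge5$, put
$$\kappa=2\cos(\pi/d),\qquad \tau=(1+2/\kappa)/d .$$
Then $2/d<\tau<1/2$, $\tau<3/d$ and $1-1/\kappa>1/3$.

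**Lemma 5.1.** *There are a unit vector $v_0$ and vectors $u_e$, $e\in\mathbb Z_d$, spanning $\mathbb R^{d-2}$, with the following properties.*

(i) *$v_0^Tu_e=\|u_e\|^2=\tau$ and $u_e^Tu_{e\pm1}=\tau/\kappa$. All other pairs $u_e,u_f$ are orthogonal.*

(ii) *Let $Z\in F(\mathbb D_{\rm NN})$ be the Gram matrix of $v_0,v_1,\dots,v_n\in\mathbb R^{d-2}$, and suppose that every $u_e$ occurs among the $v_i$. Then $Z$ is an extreme point of rank $d-2$.*

(iii) *For $1\le q\le(d-3)/2$, there is a subspace $V_q\perp v_0$ of dimension $2q$ such that $|w^Tu_e|\le8\tau q^{3/2}\|w\|/d$ for all $w\in V_q$ and all $e$.*

*Proof.* For $0\le l\le(d-3)/2$, let $\varphi_l=\pi-(2l+1)\pi/d$ and $\lambda_l=1+2\cos\varphi_l/\kappa$. The circulant matrix prescribed in (i) has the simple eigenvalue $d\tau^2$ and the double eigenvalues $\tau\lambda_l$. Here $\lambda_0=0$ and the other $\lambda_l$ are positive.

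Give $u_e$ the first coordinate $\tau$, followed by the pairs
$$\sqrt{2\tau\lambda_l/d}\,(\cos e\varphi_l,\ \sin e\varphi_l),\qquad 1\le l\le(d-3)/2 .$$
Let $v_0$ be the first unit vector. Fourier inversion gives (i).

For (ii), suppose that $Z$ is the midpoint of $Z'$ and another member of $F$. Then $Z'_{ij}=v_i^THv_j$ for a symmetric $H$, and $Z'$ vanishes wherever $Z$ does. Put $h_e=u_e^THu_{e+1}$ and $\xi=\exp(\mathrm i\varphi_0)$. Since $\lambda_0=0$, we have $\sum_f\xi^fu_f=0$. Multiplying by $u_e^TH$ gives
$$\xi^{-1}h_{e-1}+u_e^THu_e+\xi h_e=0 .$$
The imaginary part shows that all $h_e$ are equal. The real part gives $u_e^THu_e=\kappa h_e$. Since the $u_e$ span, $H$ is a multiple of the identity. Now $Z'_{00}=1$ gives $Z'=Z$.

For (iii), let $V_q$ consist of the coordinate pairs $l=1,\dots,q$. For these $l$,
$$\lambda_l\le\frac{1-\cos((2l+1)\pi/d)}{\cos(\pi/5)}\le\frac{55q^2}{d^2}.$$
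The projection of $u_e$ onto $V_q$ has squared norm $\sum_{l\le q}2\tau\lambda_l/d\le55\tau^2q^3/d^2$. □

### 5.2 The binary integer quadratic problem

Here $n=2r$ and $J_p=\{p,r+p\}$ for $1\le p\le r$. We have $s=c=n_c=r$ and $\bar k=r+1$, and (A) holds. Permuting the sets $J_p$ and exchanging indices within them is transitive on the compatible pairs.

**Theorem 5.1.** *For the BIQP, $\ell(\mathbb C_{\rm PP})=r+1$ and $\ell(\mathbb S_+)=r(\rho+1)+1$, where $\rho$ is the largest integer with $\rho(\rho+1)/2\le r+1$. As $r\to\infty$,*
$$r^2-O(r\log r)\ \le\ \ell^*(\mathbb D_{\rm NN})\ \le\ \ell(\mathbb D_{\rm NN})\ \le\ r^2+r+1 .$$

*Proof.* Corollary 4.1 and Theorems 3.1 and 3.2 give the CPP value and the upper bounds.

For $\mathbb S_+$, take unit vectors $y_0,\dots,y_r\in\mathbb R^\rho$ such that the matrices $y_iy_i^T$ span the symmetric matrices of order $\rho$, as in [5]. Put $v_0=y_0$, $v_i=(y_0+y_i)/2$ and $v_{r+i}=(y_0-y_i)/2$. Their Gram matrix lies in $F$ and has rank $\rho$. It is extreme, since $(v_i^THv_j)\in F$ forces $y_i^THy_i=1$ for all $i$, so that $H$ is the identity.

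Theorem 4.1 now gives a point $Z$ of rank $k\ge\rho$. Write $v_i$ for its Gram vectors. On $\operatorname{span}F$, both $A\Delta$ and the differences $\Delta_{ii}-\Delta_{0i}$ vanish. For $\Delta\in T(Z)$, these data determine
$$\delta_i+\delta_{r+i}\quad\text{and}\quad\delta_i^T(2v_i-v_0)\qquad(1\le i\le r).$$
Since $\|2v_i-v_0\|=1$, these $r(k+1)$ coordinates take arbitrary values. Hence $\ell(\mathbb S_+)\ge r(\rho+1)+1$.

For $\mathbb D_{\rm NN}$, let $r\ge5$, and let $d\in\{r-1,r\}$ be odd. With the vectors of Lemma 5.1, put $v_i=u_i$ and $v_{r+i}=v_0-u_i$ for $1\le i\le d$. If $d=r-1$, put $v_r=0$ and $v_{2r}=v_0$. For distinct $i,j\le d$,
$$(v_0-u_i)^Tu_i=0,\qquad (v_0-u_i)^Tu_j>\tau/3,\qquad (v_0-u_i)^T(v_0-u_j)\ge1-2\tau>0 .$$
So the Gram matrix lies in $F$. It is extreme of rank $d-2$ by Lemma 5.1(ii).

For $i\in I=\{r+1,\dots,r+d\}$ we have $\nu_i\le2$. Hence $\beta\ge d(d-4)$, $s\bar k-\beta=O(r)$ and $\alpha\to1/4$. Theorem 4.2 gives the lower bound. □

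The DNN lower bound also holds if attainment is required only for almost every quadratic form in the $r$ original variables. Indeed, eliminating the slack variables and moving linear terms to the diagonal is a rewriting onto these forms plus constants. Constants do not affect attainment.

### 5.3 The quadratic assignment problem

Here the $n=r^2$ indices are the cells $(i,j)$ of an $r\times r$ array, and the sets $J_p$ are its rows and columns. We have
$$s=2r-1,\qquad \bar k=(r-1)^2+1,\qquad n_c=r^2(r-1).$$
Assumption (A) holds by Birkhoff's theorem, and because two compatible cells extend to a permutation. Row and column permutations are transitive on the compatible pairs. A set of cells indexes independent columns of $A$ if it forms a forest in the complete bipartite graph on rows and columns.

**Lemma 5.2.** *For large $r$, the set $F(\mathbb D_{\rm NN})$ has an extreme point $Z^*$ of rank $r^2-O(r^{7/4})$. There is also a forest $I$ of $2r-O(r^{3/4})$ cells such that each row of $Z^*$ indexed by $I$ has $O(r^{7/4})$ zeros.*

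*Proof.* We place the vectors $u_e$ in almost all cells. We then complete the rows and columns with vectors that have a positive inner product with almost every $u_e$.

(i) *Moves.* Put $g=\lfloor r^{1/4}\rfloor$ and $q=4gr$. Partition $\{1,\dots,r\}$ into at most $r/g$ blocks, each of size between $g$ and $2g$. In each block choose one element, its *hub*. Let $\sigma$ be a permutation whose cycles are the blocks.

A *move* is an ordered pair $e=(i,j)$ of non-hubs in different blocks. Discard one move if necessary, so that their number $d$ is odd. Then
$$d\ge(r-r/g)(r-r/g-2g)-1=r^2-O(r^{7/4}).$$
Let $\pi_e$ be the 3-cycle $i\to j\to h\to i$, where $h$ is the hub of the block of $j$. For a block $B$, let $E_B$ be the set of moves with an entry in $B$. Then $|E_B|\le q$, and $\pi_e$ fixes $B$ pointwise unless $e\in E_B$.

Join two moves if they lie in a common $E_B$. This graph has maximum degree at most $2q$, while the square of a $d$-cycle has degree $4$. For large $r$ we have $16q<d$. By (F5), we can label the moves by $\mathbb Z_d$ so that distinct members of each $E_B$ have cyclic distance at least $3$. Attach the vectors $u_e$ of Lemma 5.1 to the moves by these labels.

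(ii) *Two further vectors for each block.* The vectors $u_e$, $e\in E_B$, are mutually orthogonal. Put
$$p_B=v_0-\sum_{e\in E_B}u_e .$$
At most one cyclic neighbor of any move lies in $E_B$. Hence
$$p_B^Tu_f=0\quad(f\in E_B),\qquad p_B^Tu_f>\tau/3\quad(f\notin E_B).\tag{7}$$
Also $\|p_B\|\le1$, and $p_B^Tp_{B'}\ge1-2q\tau=1-o(1)$ for all blocks $B,B'$.

Since $\dim V_q=2q>q+r/g$, we can choose vectors $w_B\in V_q$ one block at a time so that $\|w_B\|=\|p_B\|$, the $w_B$ are mutually orthogonal, and $w_B\perp u_e$ for $e\in E_B$. We have $q^{3/2}/d=O(r^{-1/8})$ and $w_B\perp v_0$. So Lemma 5.1(iii) gives, uniformly in $B$, $B'$ and $f$,
$$w_B^Tu_f=o(\tau),\qquad w_B^Tp_{B'}=o(1).\tag{8}$$

Put $b_B^\pm=(p_B\pm w_B)/2$. The family
$$\mathcal B_B=\{u_e:e\in E_B\}\cup\{b_B^+,b_B^-\}$$
is orthogonal and sums to $v_0$. By (7) and (8), for large $r$,
$$(b_B^\pm)^Tu_f>0\quad(f\notin E_B),\qquad (b_B^\pm)^Tb_{B'}^\pm>0\quad(B\ne B'),\tag{9}$$
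for all choices of signs. Thus any two of the vectors $u_e$ and $b_B^\pm$ have a nonnegative inner product.

(iii) *The matrix.* For $i\in B$ and any $j$, put
$$v_{ij}=\sum_{e\in E_B:\ \pi_e(i)=j}u_e+[j=i]\,b_B^++[j=\sigma(i)]\,b_B^-,$$
where $[\cdot]$ is $1$ if the statement holds and $0$ otherwise. Let $Z^*$ be the Gram matrix of $v_0$ and the $v_{ij}$. It is nonnegative by (ii).

In a row $i\in B$, each member of $\mathcal B_B$ occurs in exactly one cell, and no other vector occurs. The same is true of a column $j\in B$. This is clear for $b_B^\pm$. For $u_e$, let $i=\pi_e^{-1}(j)$ lie in the block $B'$. If $i=j$, then $B'=B$. If $i\ne j$, then $e$ lies in both $E_B$ and $E_{B'}$. In either case, $u_e$ occurs in column $j$ exactly when $e\in E_B$.

So the vectors in each row and each column are orthogonal and sum to $v_0$. This means that $Z^*\in F(\mathbb D_{\rm NN})$.

For a move $e=(i,j)$, the only arc of $\pi_e$ between distinct non-hubs is $i\to j$. Hence $v_{ij}=u_e$. By Lemma 5.1(ii), $Z^*$ is extreme of rank $d-2$.

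(iv) *The forest.* For each block $B$, the cells $(i,i)$ and $(i,\sigma(i))$ with $i\in B$ form a cycle of length $2|B|$. Delete one cell from each cycle. The remaining cells form a forest $I$ with $|I|\ge2r-r/g$.

The vector of each such cell has $b_B^+$ or $b_B^-$ as a summand. By (9), its row of $Z^*$ has at least $d-q$ positive entries. It therefore has at most $r^2+1-d+q=O(r^{7/4})$ zeros. □

**Theorem 5.2.** *For the QAP with general quadratic objective functions, $\ell(\mathbb C_{\rm PP})=r+1$ and $\ell(\mathbb S_+)=c+O(r^{5/2})$. As $r\to\infty$,*
$$2r^3-O(r^{11/4}\log r)\ \le\ \ell^*(\mathbb D_{\rm NN})\ \le\ \ell(\mathbb D_{\rm NN})\ \le\ (2r-1)\big((r-1)^2+1\big)+1 .$$

*Proof.* The $r$ rows partition the cells, so Corollary 4.1 applies. Since $c\le n_c$, we have $s\rho=O(r^{5/2})$ in Theorem 3.2. The DNN upper bound is Theorem 3.1.

For the point of Lemma 5.2, we have $\beta=2r^3-O(r^{11/4})$, $s\bar k-\beta=O(r^{11/4})$ and $\alpha\to1$. Theorem 4.2 gives the lower bound. □

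For the QAP, (E2) consists of $2r(r^2+1)$ equalities. So no other description of the DNN relaxation saves a fixed fraction of them and keeps attainment for almost every objective function. By Remark 4.2, Burer's simplification does not change this.

## 6 Concluding remarks

One homogeneous equality describes the DNN relaxations considered here. Dual attainment for almost every objective function needs about $r^2$ equalities for the BIQP and $2r^3$ for the QAP, and to first order the same numbers give attainment for every objective function. The SDP relaxations behave differently. There, a linear rewriting removes the additional cost entirely.

The results have three limitations. First, the cone and the matrix space are fixed, apart from Burer's simplification. Second, the lower bounds produce an open set of bad objective functions but do not estimate its measure. Third, the Koopmans–Beckmann objective functions [10] form a null set among general QAP objectives, so Theorem 5.2 does not determine the number of equalities for that subclass.
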